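# The Optimal Approximation Factor for Misspecified Regression Under Worst-case Subpopulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression model is often used on a population other than the one it was fitted on, and its model class rarely contains the truth. Suppose that some member of a finite class is uniformly within $\varepsilon$ of the regression function, and that the test density is at most $C$ times the training density. Least squares can then incur test error $C\varepsilon^2$. Amortila, Cao and Krishnamurthy reduced this to $17\varepsilon^2$, or to $10\varepsilon^2$ at a slower statistical rate. They asked for the optimal factor, and whether it must be traded against the statistical error. We answer both questions. For $C\ge4$ the optimal factor is $4(1-1/C)^2$, and it is $(3-4/C)^2$ for estimators that must return a member of the class. We also give the exact values for $C<4$. The factors $4$ and $9$ are attainable at the usual statistical rate, and we determine the cost of going lower up to universal constants. Our method turns the debiasing term for worst-case subpopulation performance into a training constraint. It extends to all law-invariant coherent risk measures.

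## 1 Introduction

Predictive models are fitted to one population and then applied to parts of it. A dosing rule learned from a national registry may be used in a single clinic. When the model class is misspecified, a fit that is good on average can place nearly all of its error on the group where it is deployed. This can happen even if the class contains a model that is accurate for everyone.

Formally, we observe $n$ i.i.d. copies of $(X,Y)\sim P$, with $Y\in[0,1]$ and regression function $\mu(x)=\mathbb E[Y\mid X=x]$. We are given a class $\mathcal F$ of $M\ge2$ measurable functions with values in $[0,1]$.

**Assumption 1.** Some $\bar f\in\mathcal F$ satisfies $\|\bar f-\mu\|_\infty\le\varepsilon$, where $\varepsilon\in[0,1]$.

The test covariates follow an unknown law $Q$ with $dQ/dP_X\le C$. Equivalently, $Q$ is a subpopulation making up at least a fraction $\alpha=1/C$ of $P_X$. We write $\mathcal Q_\alpha$ for the set of such laws, and measure error by
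$$R_Q(f)=\mathbb E_Q\big(f(X)-\mu(X)\big)^2 .$$
An estimator has *approximation factor* $a$ if, with probability $1-\delta$, its error is at most $a\varepsilon^2$ plus a remainder that vanishes as $n\to\infty$. The remainder must be uniform over problems with given $(M,C,\varepsilon,\delta)$. An estimator is *proper* if it returns a member of $\mathcal F$.

Amortila, Cao and Krishnamurthy [2] showed that least squares has factor $C$. Their disagreement-based regression achieves
$$R_Q\le17\varepsilon^2+O\big(C\log(M/\delta)/n\big),$$
and a variant achieves factor $10$ with a worse statistical term. They left two questions open [2, Sections 2 and 6]. What is the optimal factor? Is there an inherent trade-off between the factor and the statistical term?

Let $\alpha_0\approx0.267$ be the root of $4(1-t)^2(1-2t)=1$ in $(1/4,1/3)$. We show that the optimal factors for arbitrary and for proper estimators are, respectively,
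$$
A(C)=\begin{cases}1+8\alpha_0^2(1-\alpha_0)(C-1),& C\le1/\alpha_0,\\ 4(1-1/C)^2,& C\ge1/\alpha_0,\end{cases}
\qquad
B(C)=\begin{cases}C,& C\le4,\\ (3-4/C)^2,& C\ge4.\end{cases}
$$
In particular, least squares has the optimal proper factor exactly when $C\le4$.

In Sections 2 and 3 we construct the estimators. In Section 4 we prove matching upper and lower bounds on the remainders. With $s^2=\log(M/\delta)/n$, the best guarantees are
$$
A(C)\varepsilon^2+\Theta\big(\sqrt{1-1/C}\;\varepsilon s+Cs^2\big)
\qquad\text{and}\qquad
B(C)\varepsilon^2+\Theta\big(\varepsilon s+Cs^2\big).
$$
In Section 5 we drop Assumption 1 and allow other families of shifts. There a single estimator attains the optimal factor for every way of measuring error and misspecification by law-invariant coherent risk measures.

**Related work.** Our starting point is the work of Li, Mittal, Namkoong and Xia [12] on *evaluating* a fixed model under the worst-case subpopulation objective of [5]. They reduce the worst case to a hinge functional of a conditional mean, debias its plug-in estimate, and pass to coherent risk measures by mixing over subpopulation sizes. We use all three ideas, for training. Fitting a regression so that a debiasing term vanishes is the principle of targeted learning [17]. We need a one-sided version for many functionals at once.

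The algorithm that enforces our constraints is a form of defensive forecasting [18], closely related to online multicalibration [7, 8]. We claim no novelty for this mechanism. Our contributions are the choice of constraints, the pointwise inequalities behind the exact factors, and the lower bounds.

Without shift, factor $1$ with remainder $\log(M/\delta)/n$ is classical [3, 11]. For density estimation in total variation, Bousquet, Kane and Moran [4] found the factors $2$ (improper) and $3$ (proper). Like theirs, our lower bound hides structure at a scale the sample cannot resolve. Recent multiplicative-weights algorithms attain those factors with optimal sample size [1, 9, 19]. Goldenshluger [6] obtains factor $3$ for selection in $L_p$ norms, and Li, Han and Jun [13] use betting to determine the optimal proper factor for $L_1$-misspecified regression. These results do not give the optimal factor under an unknown test distribution.

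## 2 Methodology

An example shows where $A$ and $B$ come from. Let $C\ge4$, and take the two constant candidates $f_\pm=\frac12\pm(1-2\alpha)\varepsilon$. In world $\sigma\in\{\pm1\}$, the regression function equals $f_\sigma+\sigma\varepsilon$ on a finely scattered set of mass $\alpha$, and $f_\sigma-\sigma\varepsilon$ elsewhere. Its local average is $\frac12$ in both worlds, so the sample cannot tell them apart.

Now test on the scattered set, where $\mu=\frac12+2\sigma(1-\alpha)\varepsilon$. Any prediction is off by at least $2(1-\alpha)\varepsilon$ in one of the worlds, and the wrong candidate is off by $(3-4\alpha)\varepsilon$. Our main task is to show that nothing worse can happen.

**Dual reformulation.** For a bounded random variable $\xi$, let $\mathsf W_\alpha(\xi)$ be the supremum of its mean over changes of measure with density at most $1/\alpha$. Thus $\sup_{Q\in\mathcal Q_\alpha}R_Q(f)=\mathsf W_\alpha((f-\mu)^2)$.

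**Lemma 1** ([14]; see [12, Lemma 1]). $\ \mathsf W_\alpha(\xi)=\inf_{\eta\in\mathbb R}\{\eta+\alpha^{-1}\mathbb E(\xi-\eta)_+\}$.

It therefore suffices to control the mean of a convex function of the error. The difficulty is that the error involves $\mu$, which we never observe.

## 3 Estimation

**Debiasing as a constraint.** Let $\Phi$ be convex with derivative $\psi$, let $f\in\mathcal F$, and let $g$ be an estimate of $\mu$. Following [12], we correct the plug-in value of $\mathbb E\Phi(\mu-f)$ by a weighted residual. By convexity,
$$
\underbrace{\mathbb E\,\Phi(g-f)}_{\text{plug-in}}+\underbrace{\mathbb E[\psi(g-f)(Y-g)]}_{\text{correction}}\le\mathbb E\,\Phi(\mu-f).
$$
We train $g$ so that the correction is nearly nonnegative for every $f$. Then $g$ is, up to a small error, no farther from each candidate than $\mu$ is. This holds in particular for the unknown candidate $\bar f$.

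**Sequential procedure.** A *test* is a function $h:\mathcal X\times[0,1]\to[-1,1]$ that is measurable in its first argument and continuous in its second.

> **Algorithm 1.** Input: a finite family $\mathcal H$ of tests. Set $K_0(h)=1$ for all $h\in\mathcal H$.
>
> For $t=1,\dots,n$:
>
> 1. For each $x$, let $g_t(x)$ be the smallest $g\in[0,1]$ with $\sum_hK_{t-1}(h)\,h(x,g)\ge0$. If there is none, set $g_t(x)=1$.
> 2. Update $K_t(h)=K_{t-1}(h)\big(1+\tfrac14h(X_t,g_t(X_t))\,(g_t(X_t)-Y_t)\big)$.
>
> Return $\hat\mu=\frac1n\sum_{t=1}^ng_t$.

Given the sample, let $T$ be uniform on $\{1,\dots,n\}$, let $X\sim P_X$ be independent of $T$, and put $g=g_T(X)$. In the upper bounds, $\mathbb E$ and $\|\cdot\|_2$ refer to $(T,X)$. We prove the following in Appendix A.

**Proposition 1.** Let $s^2\ge\log(|\mathcal H|/\delta)/n$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies
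$$
\mathbb E\big[h(X,g)(g-\mu(X))\big]\le\tfrac13\,\mathbb E\,h(X,g)^2+8s^2. \tag{1}
$$

**Choice of tests.** The *$\psi$-tests* are the $M$ functions $h(x,g)=\psi(g-f(x))$, $f\in\mathcal F$. Put
$$\beta=\min(\alpha,\alpha_0),\qquad \eta=4(1-\beta)(1-3\beta),\qquad D=8\beta^2(1-\beta).$$
Then $\eta>0$, and direct calculation gives
$$
A(C)=\eta+CD,\qquad \eta+D=4(1-\beta)^2(1-2\beta)\ge1, \tag{2}
$$
with equality in the last step when $\beta=\alpha_0$. Define $\varphi(0)=0$ and, for $u\ne0$,
$$\varphi(u)=\operatorname{sign}(u)\Big(|u|+\varepsilon-\frac{(\eta+D)\varepsilon^2}{|u|+\varepsilon}\Big)_+ .$$
With $v=\alpha\sqrt{1-\alpha}\,\varepsilon+s$, our first estimator is Algorithm 1 run with the tests of
$$
\psi_1(u)=\operatorname{sign}(u)(|u|-\varepsilon)_+,\qquad \psi_2(u)=u,\qquad \psi_3(u)=\frac{s}{2v}\varphi(u). \tag{3}
$$

**Returning a member of the class.** Put
$$a=\min(\alpha,\tfrac14),\quad b=1-4a,\quad k=2+b,\quad \eta'=3bk,\quad D'=\tfrac k2(1-b)^2,$$
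so that $B(C)=\eta'+CD'$. Let
$$\Phi(x)=(x^2-\eta'\varepsilon^2)_+,\qquad \chi(d)=\frac{\Phi(d+\varepsilon)-\Phi(d-\varepsilon)}{2\varepsilon},$$
with $\chi(d)=2d$ if $\varepsilon=0$. Set $v'=a\varepsilon+s$. Run Algorithm 1 with the $\psi_1$-tests and the tests
$$h_{f,f'}(x,g)=\frac{s}{2v'}\chi\big(f'(x)-f(x)\big),\qquad f,f'\in\mathcal F.$$
Then use $n$ further covariates $X_i'\sim P_X$ to select
$$
\hat f\in\operatorname*{argmin}_{f\in\mathcal F}\ \sum_{i=1}^n\big(|\hat\mu(X_i')-f(X_i')|-b\varepsilon\big)_+^2. \tag{4}
$$
Obtaining these covariates by splitting the sample changes only the constant in the remainder.

## 4 Convergence guarantees

We write $\lesssim$ and $\asymp$ for comparisons up to universal constants.

### 4.1 Upper bounds

The next two theorems are proved in Appendices B and C.

**Theorem 1.** Let Assumption 1 hold and set $s^2=\log(3M/\delta)/n$. With probability at least $1-\delta$, the estimator with tests (3) satisfies
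$$\sup_{Q\in\mathcal Q_\alpha}R_Q(\hat\mu)\le A(C)\varepsilon^2+49\big(\sqrt{1-1/C}\;\varepsilon s+Cs^2\big).$$

**Theorem 2.** Let Assumption 1 hold and set $s^2=\log(4M^2/\delta)/n$. With probability at least $1-\delta$, the proper estimator (4) satisfies
$$\sup_{Q\in\mathcal Q_\alpha}R_Q(\hat f)-B(C)\varepsilon^2\lesssim\varepsilon s+Cs^2 .$$

Enlarging the family of tests removes the tuning parameters from Theorem 1.

**Corollary 1.** Set $s^2=\log(6Mn^3/\delta)/n$. There is an estimator that uses neither $\varepsilon$ nor $C$ and, with probability at least $1-\delta$, satisfies the bound of Theorem 1 for all $C\ge1$ at once, with another universal constant in place of $49$.

### 4.2 Lower bounds and the trade-off

The upper bounds allow $Q$ to depend on the sample. Our lower bounds, proved in Appendix D, hold with $Q$ fixed in advance and with $P_X$, $\varepsilon$ and $C$ known.

**Theorem 3.** There is a universal $c>0$ with the following property. Let $C\ge1$, $\varepsilon\le1/8$, $\delta\le1/8$ and $s^2=\log(2/\delta)/n\le1/C$.

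(a) There are a law $P_X$ and a class with $M=2$ such that, for every estimator $\hat\mu$, some $P$ satisfying Assumption 1 and some $Q\in\mathcal Q_\alpha$ give
$$\mathbb P\Big(R_Q(\hat\mu)\ge A(C)\varepsilon^2+c\big(\sqrt{1-1/C}\;\varepsilon s+Cs^2\big)\Big)>\delta .$$

(b) For proper estimators, the same statement holds with the threshold $B(C)\varepsilon^2+c(\varepsilon s+Cs^2)$.

Thus $A(C)$ and $B(C)$ are the optimal factors. The same bounds answer the second question of [2].

**Corollary 2.** Fix $C\ge1$ and $\gamma>0$. Consider guarantees of the form
$$R_Q\le(A(C)+\gamma)\varepsilon^2+K\,\frac{\log(M/\delta)}n\quad\text{with probability at least }1-\delta,$$
required for all $n,\delta,\varepsilon,\mathcal F$, all $P$ satisfying Assumption 1, and all $Q\in\mathcal Q_\alpha$. The best attainable coefficient is
$$K\asymp C+\frac{1-1/C}{\gamma}.$$
For proper estimators, with $B$ in place of $A$, it is $K\asymp C+1/\gamma$.

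Both $4-A(C)$ and $9-B(C)$ are at least $1/C$. The constant $17$ of [2] can therefore be replaced by $4$, or by $9$ for a proper estimator, while keeping the statistical term $O(C\log(M/\delta)/n)$. No smaller constants work for all $C$.

## 5 Connections to coherent risk measures

Assumption 1 asks for uniform accuracy, and $\mathcal Q_\alpha$ is only one family of shifts. To relax both, we use the generalized worst-case subpopulation performance of [12]. For $p\in[1,\infty)$ and a nonempty set $\Lambda$ of probability measures on $(0,1]$, define the *risk norm*
$$N(\xi)=\sup_{\nu\in\Lambda}\Big(\int\mathsf W_\alpha(|\xi|^p)\,d\nu(\alpha)\Big)^{1/p}.$$
By Kusuoka's theorem [10], these suprema of mixtures are exactly the law-invariant, lower semicontinuous coherent risk measures on a nonatomic space. A risk norm is a monotone norm that depends only on the law of $|\xi|$ and is at most $\|\xi\|_\infty$. By Lemma 1 and Jensen's inequality, conditional expectation does not increase it.

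We measure error in a risk norm $N$ and misspecification in a risk norm $N'$. Define
$$
\kappa(N,N')=\sup\big\{N(\xi-\mathbb E[\xi\mid\mathcal G]):N'(\xi)\le1\big\},\qquad
\omega_N(s)=\sup\big\{N(\xi):|\xi|\le1,\ \|\xi\|_2\le s\big\}.
$$
The first supremum runs over all finite probability spaces and sub-$\sigma$-fields $\mathcal G$. It is the norm of conditional centering, an operator studied on $L_p$ by Franchetti, Móri, and Shargorodsky and Sharia; see [15]. We prove the following in Appendix E, without Assumption 1.

**Theorem 4.** (a) There is a family of tests, depending only on $\mathcal F$ and $n$, with $s^2:=\log(|\mathcal H|/\delta)/n\lesssim(\log(M/\delta)+\log^2n)/n$, for which the following holds with probability at least $1-\delta$. For all risk norms with $\kappa(N,N')<\infty$, all $f\in\mathcal F$, and all measurable $f':\mathcal X\to[0,1]$,
$$N(\hat\mu-\mu)\le\kappa(N,N')\,N'(f'-\mu)+2N(f-f')+10\,\omega_N(s).$$

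(b) Let $0<\kappa_0<\kappa(N,N')$. There is $\Delta>0$ such that, for every $n$, some class with $M=2$ has the following property. For every estimator there is a $P$ with $\min_{f\in\mathcal F}N'(f-\mu)\le\Delta$ and $\mathbb P(N(\hat\mu-\mu)\ge\kappa_0\Delta)>1/8$.

Taking $f'=f$ shows that $\kappa(N,N')$ is the optimal factor whenever $\omega_N(s)\to0$ as $s\to0$. Taking $\mathcal F$ to be a net of a larger class covers infinite classes. As an example, let $N(\xi)=N'(\xi)=\mathsf W_\alpha(\xi^2)^{1/2}$. Then $\kappa\le2$ and $\omega_N(s)\le\sqrt C s$, so that for all $C$ at once
$$\sup_{Q\in\mathcal Q_\alpha}R_Q(\hat\mu)^{1/2}\le2\min_{f\in\mathcal F}\sup_{Q\in\mathcal Q_\alpha}R_Q(f)^{1/2}+10\sqrt C\,s .$$

## 6 Discussion

The unavoidable cost of misspecification under covariate shift comes from variation in $\mu$ that the sample cannot resolve but a subpopulation can isolate. Enforcing the debiasing constraints reduces the error to that cost plus a statistical term.

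Our results have three limitations. The lower bounds use two candidates, so they show that the remainders are sharp as functions of $\log(M/\delta)$, without separating the roles of $M$ and $\delta$. The estimators enumerate $\mathcal F$, and do not address the computational question also raised in [2]. Finally, we do not know whether the logarithms of $n$ in Corollary 1 and Theorem 4 are necessary.

## Appendix A. Proof of Proposition 1

Let $H_t=\sum_hK_{t-1}(h)h$. By continuity, $H_t(x,g_t(x))$ can be positive only if $g_t(x)=0$, and negative only if $g_t(x)=1$. Hence $H_t(x,g_t(x))(g_t(x)-y)\le0$ for all $y\in[0,1]$. The sum $\sum_hK_t(h)$ is therefore nonincreasing in $t$, and $0<K_n(h)\le|\mathcal H|$.

Fix $h$ and let $Z_t=h(X_t,g_t(X_t))(g_t(X_t)-Y_t)$. Let $a_t$ and $b_t$ be the conditional means of $Z_t$ and $h(X_t,g_t(X_t))^2$ given the first $t-1$ observations. Since $1/(1+x)\le1-x+\frac43x^2$ for $x\ge-\frac14$,
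$$\mathbb E_{t-1}\big[(1+Z_t/4)^{-1}\big]\le\exp\big(-(a_t-b_t/3)/4\big).$$
Thus $K_t(h)^{-1}\exp\big(\frac14\sum_{i\le t}(a_i-b_i/3)\big)$ is a nonnegative supermartingale starting at $1$. By Markov's inequality and a union bound, with probability at least $1-\delta$ it is at most $|\mathcal H|/\delta$ at time $n$ for every $h$. On this event
$$\sum_{t\le n}(a_t-b_t/3)\le4\log(|\mathcal H|^2/\delta)\le8ns^2.$$
Dividing by $n$ gives (1). ∎

## Appendix B. Proof of Theorem 1

By (2), $\varphi$ is continuous at $0$, and its derivative lies in $[1,2]$ wherever $\varphi\ne0$. Also $\eta+D\ge4(1-4\beta)$, so $\varphi(\varepsilon)\le8\alpha\varepsilon$. Therefore
$$|\varphi(u)|\le2|u|,\qquad|\varphi(u)|\le8\alpha\varepsilon+2|\psi_1(u)|. \tag{5}$$
In particular, the functions (3) define valid tests. The key step is the following inequality, whose proof we defer to Appendix B.1.

**Lemma 2.** If $|z-u|\le\varepsilon$, then $(z^2-\eta\varepsilon^2)_+\le D\varepsilon^2+z\varphi(u)$.

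We work on the event of Proposition 1. Put $z=g-\mu(X)$ and $u=g-\bar f(X)$, so that $|z-u|\le\varepsilon$. Lemma 1, Jensen's inequality over $T$, Lemma 2 and (2) give
$$\sup_QR_Q(\hat\mu)\le\eta\varepsilon^2+C\,\mathbb E(z^2-\eta\varepsilon^2)_+\le A(C)\varepsilon^2+C\,\mathbb E[z\varphi(u)].$$
Applying (1) to $\psi_3$,
$$\mathbb E[z\varphi(u)]\le\frac{s}{6v}\|\varphi(u)\|_2^2+16sv .$$
Since $Csv=\sqrt{1-1/C}\,\varepsilon s+Cs^2$, it suffices to show that $\|\varphi(u)\|_2\le14v$.

*Case $\alpha\le\alpha_0$.* We have $z\psi_1(u)\ge\psi_1(u)^2$ pointwise. Hence, for any $\alpha$, (1) gives
$$\|\psi_1(u)\|_2^2\le12s^2. \tag{6}$$
By (5) and $1-\alpha\ge2/3$, we get $\|\varphi(u)\|_2\le8\alpha\varepsilon+7s\le10v$.

*Case $\alpha>\alpha_0$.* Applying (1) to $\psi_2$,
$$\mathbb Ez^2=\mathbb E(z-u)^2+2\,\mathbb E[zu]-\mathbb Eu^2\le\varepsilon^2-\tfrac13\mathbb Eu^2+16s^2 .$$
If $\mathbb Eu^2\ge3(1-\alpha)\varepsilon^2+48s^2$, then $\sup_QR_Q(\hat\mu)\le C\,\mathbb Ez^2\le\varepsilon^2\le A(C)\varepsilon^2$, and the theorem holds directly. Otherwise (5) and $\alpha>1/4$ give
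$$\|\varphi(u)\|_2\le2\sqrt{3(1-\alpha)}\,\varepsilon+2\sqrt{48}\,s\le14v .\qquad∎$$

### B.1 Proof of Lemma 2

For $\varepsilon=0$ the claim is an equality. Otherwise, by scaling and symmetry, assume $\varepsilon=1$ and $u\ge0$. Write $F(z)=(z^2-\eta)_+$. Since $F$ is convex and the right side is affine in $z$, it suffices to check $z=u\pm1$.

At $z=u+1$ the claim follows from $(u+1)\varphi(u)=((u+1)^2-\eta-D)_+$, and it is an equality if $\varphi(u)>0$.

Now let $z=u-1$. If $u\ge1$, then $z$ lies between $0$ and $u+1$, and the claim holds at both of these points. If $u<1$ and $\varphi(u)=0$, then $F(z)\le(1-\eta)_+\le D$ by (2).

In the remaining case put $t=(1-u)/2\in(0,\frac12]$. The law with mass $t$ at $u+1$ and mass $1-t$ at $u-1$ has mean zero. Given the equality at $u+1$, it is enough to prove
$$tF(u+1)+(1-t)F(u-1)\le D.$$
With $\pi(t)=4t(1-t)^2$, the left side equals $\max\{0,\ \pi(t)-\eta t,\ 1-u^2-\eta\}$. The last entry is at most $D$ by (2). The function $\pi$ is concave on $[0,\frac12]$, and $D+\eta t$ is its tangent line at $\beta$. So the middle entry is also at most $D$. ∎

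### B.2 Proof of Corollary 1

Use the tests (3) for all $\varepsilon'\in\{0,\frac1n,\dots,1\}$ and $C'\in\{1,1+\frac1n,\dots,n\}$. There are at most $6Mn^3$ of them. On the event of Proposition 1, the argument above applies to every grid pair with $\varepsilon'\ge\varepsilon$.

If $C>n$, then $Cs^2\ge1$ and the bound is trivial. Otherwise round $(\varepsilon,C)$ up to the grid. The function $A$ is $1$-Lipschitz and at most $4$, the quantity $\sqrt{1-1/C}$ increases by at most $n^{-1/2}$, and $1/n\le s^2$. The rounding therefore increases the bound by $O(Cs^2)$. ∎

## Appendix C. Proof of Theorem 2

The positive part is $1$-Lipschitz, so $|\chi(d)|\le2|d|$ and the tests are valid. We also have
$$|\chi(d)|\le24a\varepsilon+4(|d|-2\varepsilon)_+. \tag{7}$$
For $|d|\ge4\varepsilon$ this follows from $|\chi(d)|\le2|d|$. For $|d|<4\varepsilon$, use $9-\eta'\le48a$ to get
$$2\varepsilon|\chi(d)|\le\Phi(|d|+\varepsilon)\le48a\varepsilon^2+8\varepsilon(|d|-2\varepsilon)_+.$$
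Put $\Gamma(x)=\frac k2(|x|-b\varepsilon)_+^2$. We prove the following in Appendix C.1.

**Lemma 3.** If $|w|\le\varepsilon$, $|u|\le\varepsilon$ and $d\in\mathbb R$, then
$$\Phi(w-d)\le D'\varepsilon^2+\Gamma(u-d)-\Gamma(u)+(u-w)\chi(d).$$

There are at most $2M^2$ tests, so (1) holds for all of them with probability at least $1-\delta/2$.

Next condition on the first sample, and let $q_f=(|\hat\mu-f|-b\varepsilon)_+\in[0,1]$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$ the empirical mean of every $q_f^2$ over the $X_i'$ is within $\sqrt2\,s\|q_f\|_2+\frac23s^2$ of its expectation. The empirical and population $L_2$ norms of $q_f$ then differ by at most $2s$. By (4), $\|q_{\hat f}\|_2\le\|q_{\bar f}\|_2+4s$.

Let $\tilde\mu$ be $\hat\mu$ clipped to $[\bar f-\varepsilon,\bar f+\varepsilon]$. By (6) and Jensen's inequality, $\|\tilde\mu-\hat\mu\|_2\le4s$. Hence $\rho(f)=\|(|\tilde\mu-f|-b\varepsilon)_+\|_2$ satisfies
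$$\rho(\bar f)\le4a\varepsilon,\qquad\rho(\hat f)\le\rho(\bar f)+12s\le12v'. \tag{8}$$
Apply Lemma 3 with $w=\mu-\bar f$, $u=\tilde\mu-\bar f$ and $d=\hat f-\bar f$, and integrate:
$$\mathbb E\,\Phi(\mu-\hat f)\le D'\varepsilon^2+\tfrac k2\big(\rho(\hat f)^2-\rho(\bar f)^2\big)+\mathbb E[(\tilde\mu-\mu)\chi(d)].$$
By (8), the middle term is $\lesssim sv'$. Since $|d|\le|\tilde\mu-\hat f|+\varepsilon$, (7) and (8) give $\|\chi(d)\|_2\le72v'$. The test $h_{\bar f,\hat f}$ does not depend on $g$, so (1) holds for it with $\hat\mu$ in place of $g$. Together with the Cauchy–Schwarz inequality, this yields
$$\mathbb E[(\tilde\mu-\mu)\chi(d)]\le4s\|\chi(d)\|_2+\frac{s}{6v'}\|\chi(d)\|_2^2+16sv'\lesssim sv'.$$
By Lemma 1, $\sup_QR_Q(\hat f)\le\eta'\varepsilon^2+C\,\mathbb E\Phi(\mu-\hat f)$. The theorem follows because $\eta'+CD'=B(C)$ and $Csv'\le\varepsilon s+Cs^2$. ∎

### C.1 Proof of Lemma 3

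For $\varepsilon=0$ the claim reads $d^2\le\frac k2d^2$, which is true. Otherwise scale to $\varepsilon=1$. Since $\Phi$ is even and convex,
$$\Phi(w-d)\le H(w):=\tfrac{1-w}2\Phi(d+1)+\tfrac{1+w}2\Phi(d-1)=H(u)+(u-w)\chi(d).$$
Note that $D'=\Gamma(1)$. It remains to show that $H(u)\le\Delta:=\Gamma(1)+\Gamma(u-d)-\Gamma(u)$. The number $H(u)$ is the largest of $0$, $H_1$, $H_2$ and $H_1+H_2$, where
$$H_1=\tfrac{1-u}2\big((d+1)^2-\eta'\big),\qquad H_2=\tfrac{1+u}2\big((d-1)^2-\eta'\big).$$
Clearly $\Delta\ge0$.

For $H_1$, put $x=(|u-d|-b)_+$ and $y=1-u\in[0,2]$. Then $|d+1|\le x+k-y$ and $\Gamma(u)\le\frac k2(u-b)^2$. Using $\eta'=3bk$,
$$2(\Delta-H_1)\ge kx^2+ky(k-y)-y(x+k-y)^2=(k-y)(x-y)^2\ge0.$$
Replacing $(u,d)$ by $(-u,-d)$ gives $H_2\le\Delta$.

Finally, $H_1+H_2=(u-d)^2+1-u^2-\eta'$. With $r(x)=x^2-\Gamma(x)$, we must show that $r(u-d)+r(1)-r(u)\le\eta'$. We have $r(x)=x^2$ for $|x|\le b$, and otherwise
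$$r(x)=b^2+2b(|x|-b)-\tfrac b2(|x|-b)^2.$$
So $r\le bk$ everywhere and $r\ge0$ on $[-1,1]$. The left side is therefore at most $2bk\le\eta'$. ∎

## Appendix D. Proof of the lower bounds

### D.1 A reduction to two hypotheses

Fix $\delta\le1/8$, and put $L=\log(2/\delta)$ and $s^2=L/n$. A *template* consists of a finitely valued random variable $G$, an independent uniform $\theta\in[0,1)$, a function $w(G,\theta)\in[-\frac18,\frac18]$, and a function $\zeta(G)\in[0,\frac14]$ with $\|\zeta\|_2\le s/10$. Put $u=\mathbb E[w\mid G]$ and $V=w-u$.

Let $X=(G,I,\vartheta)$ have independent coordinates, with $I$ uniform on $\{1,\dots,q\}$ and $\vartheta$ uniform on $[0,1)$. For $\tau\in[0,1)^q$, let $\theta_\tau=(\vartheta+\tau_I)\bmod1$. For every $\tau$, the pair $(G,\theta_\tau)$ has the law of $(G,\theta)$. For $\sigma=\pm1$, define
$$f_\sigma=\tfrac12+\sigma(\zeta-u),\qquad\mu_{\sigma,\tau}=\tfrac12+\sigma\big(V(G,\theta_\tau)+\zeta\big).$$
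These functions take values in $[0,1]$, and $\mu_{\sigma,\tau}-f_\sigma=\sigma w(G,\theta_\tau)$. We take $\mathcal F=\{f_+,f_-\}$ and Bernoulli labels. Clipping never increases the error, so we may assume that estimators take values in $[0,1]$.

For a bounded measurable function $\ell$, let $\mathcal R_{\sigma,\tau}(f)=\mathbb E\,\ell(\sigma,G,\theta_\tau,f(X))$. Let $\bar{\mathcal R}_\sigma(f)$ be its average over uniform $\tau$.

**Lemma 4.** Suppose that $\max_\sigma\bar{\mathcal R}_\sigma(f)\ge r$ for every $q$ and every permitted output $f$. Let $\gamma>0$. If $q$ is large enough, then for every estimator $\hat f$ there is a pair $(\sigma,\tau)$ under which $\mathbb P(\mathcal R_{\sigma,\tau}(\hat f)\ge r-\gamma)>\delta$.

*Proof.* Draw $\sigma$ and $\tau$ uniformly. Condition on $\sigma$, the sample, and any randomness of the estimator. Then $\mathcal R_{\sigma,\tau}(\hat f)$ is an average of $q$ bounded terms, the $i$-th depending only on $\tau_i$. All but at most $n$ of the $\tau_i$ are still independent and uniform. By Chebyshev's inequality, $\mathcal R_{\sigma,\tau}(\hat f)-\bar{\mathcal R}_\sigma(\hat f)\to0$ in probability as $q\to\infty$, uniformly over estimators.

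When the sampled values of $I$ are distinct, the labels are conditionally independent with means $\frac12+\sigma\zeta(G_i)$. So, given $\sigma$, the law of the sample is within $n^2/q$ in total variation of $P_\sigma^n$, where $P_\sigma$ has regression function $\frac12+\sigma\zeta$. Moreover,
$$\mathrm{KL}(P_+^n\|P_-^n)\le n\,\mathbb E\frac{4\zeta^2}{1/4-\zeta^2}\le0.22L .$$
The two events $E_\sigma=\{\bar{\mathcal R}_\sigma(\hat f)\ge r\}$ cover the sample space. The Bretagnolle–Huber inequality [16, Lemma 2.6], which states that $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P\|P')}$, gives
$$\tfrac12\sum_\sigma P_\sigma^n(E_\sigma)\ge\tfrac14e^{-0.22L}>2e^{-L}=\delta,$$
where we used $L\ge\log16$. For large $q$, the probability in the lemma therefore exceeds $\delta$ on average over $(\sigma,\tau)$. ∎

### D.2 Proof of Theorem 3

We use templates with $|w|\le\varepsilon$, together with a set $S$ of values of $(G,\theta)$ that has probability $\alpha$. Let $Q$ be the law of $X$ given $(G,\theta_\tau)\in S$, so that $Q\in\mathcal Q_\alpha$. With
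$$\ell(\sigma,G,\theta,y)=C\,\mathbf 1_S\,\big(y-\tfrac12-\sigma(V+\zeta)\big)^2,$$
we have $\mathcal R_{\sigma,\tau}=R_Q$. Lemma 4 applies to arbitrary and to proper estimators with the respective values
$$r=\mathbb E[(V+\zeta)^2\mid S],\qquad r'=\mathbb E[(w-2u+2\zeta)^2\mid S].$$
For $r$, average $\ell$ over $\sigma$. For $r'$, evaluate $f_{-\sigma}$ in world $\sigma$. Since $\gamma$ is arbitrary and $s>0$, it suffices to find templates for which $r$ and $r'$ reach the stated thresholds.

*Small $\alpha$.* Let $\alpha\le\alpha_0$ in part (a), or $\alpha\le1/4$ in part (b). Fix $t\in[\alpha,1]$ and let $\mathbb P(G=1)=\alpha/t$. On $\{G=1\}$, set $w=\varepsilon$ if $\theta<t$ and $w=-\varepsilon$ otherwise, and set $\zeta=\zeta_1:=s\sqrt{Ct}/10$. Elsewhere set $w=\zeta=0$. With $S=\{G=1,\theta<t\}$,
$$r=\big(2(1-t)\varepsilon+\zeta_1\big)^2,\qquad r'=\big((3-4t)\varepsilon+2\zeta_1\big)^2 .$$

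If $Cs\le40\varepsilon$, take $t=\alpha$. Then $r-A(C)\varepsilon^2$ in part (a), and $r'-B(C)\varepsilon^2$ in part (b), are at least $\varepsilon s/4$. This suffices because $Cs^2\le40\varepsilon s$.

If $Cs>40\varepsilon$, take $t=\min\{1,Cs^2/(1600\varepsilon^2)\}\ge\alpha$, with $t=1$ if $\varepsilon=0$. Then $2t\varepsilon\le\zeta_1/2$, so $r\ge(2\varepsilon+\zeta_1/2)^2$ and $r'\ge(3\varepsilon+\zeta_1)^2$. Either $\zeta_1^2=Cs^2/100$ or $\varepsilon\zeta_1=Cs^2/400$. In both cases $r-4\varepsilon^2$ and $r'-9\varepsilon^2$ are at least $Cs^2/400$. This suffices because $A\le4$, $B\le9$ and $\varepsilon s\le Cs^2$.

*Part (b) with $\alpha>1/4$.* Let $G$ be constant. Set $w=\varepsilon$ if $\theta<1/4$ and $w=-\varepsilon$ otherwise. Take $\zeta=s/10$ and $S=\{\theta<\alpha\}$. Then
$$r'\ge\tfrac C4(2\varepsilon+s/5)^2\ge B(C)\varepsilon^2+\varepsilon s/5+Cs^2/100 .$$

*Part (a) with $\alpha>\alpha_0$.* Let $G\in\{0,1\}$, with $\mathbb P(G=1)=p:=(1-\alpha)/(1-\alpha_0)$. Set $w=\varepsilon$ on $\{G=1,\theta<\alpha_0\}\cup\{G=0,\theta<\frac12\}$, and $w=-\varepsilon$ elsewhere. The set $S=\{G=0\}\cup\{G=1,\theta<\alpha_0\}$ has probability $\alpha$. Writing $\zeta_0,\zeta_1$ for the values of $\zeta$,
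$$\alpha r=p\alpha_0\big(2(1-\alpha_0)\varepsilon+\zeta_1\big)^2+(1-p)(\varepsilon^2+\zeta_0^2).$$
Here $4\alpha_0(1-\alpha_0)^2=D+\eta\alpha_0$ and $D+\eta=1$. So the coefficient of $\varepsilon^2$ on the right is $D+\eta\alpha=\alpha A(C)$.

The choice $\zeta_0=\zeta_1=s/10$ gives $r-A(C)\varepsilon^2\ge s^2/100\ge Cs^2/400$. If $p<s^2$ this suffices, since then $\sqrt{1-\alpha}\,\varepsilon s\le s^2$. If $p\ge s^2$, the choice $\zeta_0=0$, $\zeta_1=s/(10\sqrt p)$ is also admissible, and it gives $r-A(C)\varepsilon^2\ge\frac3{40}\sqrt{1-\alpha}\,\varepsilon s$. The better of the two choices reaches the threshold. ∎

### D.3 Proof of Corollary 2

The upper bounds follow from Theorems 1 and 2 and the inequality $x\varepsilon\le\gamma\varepsilon^2+x^2/(4\gamma)$.

For the lower bound take $M=2$, $\delta=1/8$ and $n$ large. Theorem 3(a) forces
$$Ks^2\ge cCs^2+c\sqrt{1-1/C}\;\varepsilon s-\gamma\varepsilon^2\qquad\text{for all }\varepsilon\le\tfrac18 .$$
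The choice $\varepsilon=c\sqrt{1-1/C}\,s/(2\gamma)$ gives $K\ge cC+c^2(1-1/C)/(4\gamma)$. The proper case follows in the same way from Theorem 3(b). ∎

## Appendix E. Proof of Theorem 4

Write $\kappa=\kappa(N,N')$. The following lemma converts one-sided constraints into a bound in any risk norm. We prove it in Appendix E.1.

**Lemma 5.** Let $U,V,W,R,e$ be bounded random variables with $U+V=W+R$ and $e\ge0$, where $U\ge0$ is finitely valued. Suppose that $\mathbb E[(V+e)\mathbf 1\{U\ge t\}]\ge0$ for all $t>0$. If $\kappa<\infty$, then
$$N(V)\le\kappa N'(W)+2N(R)+2N(e).$$

*Part (a).* Let $m=\lceil\sqrt n\rceil$ and $J=\lceil\log_4n\rceil$. Let $\Psi$ be the set of odd nondecreasing functions on $[-1,1]$ that are linear between multiples of $1/m$ and whose values at $1/m,\dots,1$ lie in $\{0,2^{-J},\dots,\frac12,1\}$. Such a function is determined by the first grid point, if any, at which it reaches each positive level. Hence $|\Psi|\le(m+1)^{J+1}$. Run Algorithm 1 with one test for each $(f,\psi)\in\mathcal F\times\Psi$, and work on the event of Proposition 1. Note that $s^2\ge1/n$.

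Fix $f\in\mathcal F$. Put $u=g-f(X)$, let $\varsigma\in\{\pm1\}$ satisfy $\varsigma u=|u|$, and let $V=\varsigma(\mu(X)-g)$. Let $U$ be an unbiased random rounding of $|u|$ to a neighboring multiple of $1/m$. For $\psi\in\Psi$ we have $\mathbb E[\psi(U)\mid T,X]=\psi(|u|)$. So (1) and Jensen's inequality give
$$-\mathbb E[V\psi(U)]\le\tfrac13\mathbb E\,\psi(U)^2+8s^2. \tag{9}$$

Let $e=e(U)$ be the $L_2$ projection of $-V$ onto the cone of nondecreasing functions of $U$ that vanish at $0$. Since $|V|\le1$, we have $0\le e\le1$. The optimality conditions for the projection give
$$-\mathbb E[Ve]=\mathbb Ee^2,\qquad\mathbb E[(V+e)\mathbf 1\{U\ge t\}]\ge0\quad\text{for all }t>0 .$$

Round the values of the function $e$ without bias to neighboring levels in $\{0,2^{-J},\dots,1\}$, using one common uniform variable. This preserves monotonicity. It produces a random $\psi\in\Psi$ that has, at each grid point, mean $e$ and second moment at most $\frac54e^2+\frac1{4n}$. Averaging (9) over this $\psi$ gives
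$$\mathbb Ee^2\le\tfrac5{12}\mathbb Ee^2+\tfrac1{12n}+8s^2 .$$
Thus $\|e\|_2\le4s$ and $N(e)\le4\omega_N(s)$.

Now apply Lemma 5 with $W=\varsigma(\mu-f')$ and $R=\varsigma(f'-f)+(U-|u|)$. The rounding error is at most $\min(1,s)$, so $N(R)\le N(f-f')+\omega_N(s)$. Finally, conditioning on $X$ gives $N(\hat\mu-\mu)\le N(g-\mu)=N(V)$. This proves (a).

*Part (b).* On a finite probability space, choose $w$ and $G$ such that $V=w-\mathbb E[w\mid G]$ satisfies $N(V)>\kappa_0N'(w)$. Scale so that $|w|\le1/8$, and represent this pair as a template with $\zeta=0$. Put $\Delta=N'(w)$, so that $N'(f_\sigma-\mu_{\sigma,\tau})=\Delta$.

By finite-dimensional duality, there is a function $\varrho$ of $(G,w)$ with $\mathbb E[\varrho V]=N(V)$ and $\mathbb E[\varrho\xi]\le N(\xi)$ for all functions $\xi$ of $(G,w)$. Conditioning on $(G,w)$ extends this inequality to all bounded $\xi$. Take
$$\ell(\sigma,G,\theta,y)=\sigma\varrho\,\big(\tfrac12+\sigma V-y\big).$$
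Then $\mathcal R_{\sigma,\tau}(f)\le N(f-\mu_{\sigma,\tau})$, and $\bar{\mathcal R}_\sigma(f)$ averages to $N(V)$ over $\sigma$. Lemma 4, with $\delta=1/8$ and $\gamma=N(V)-\kappa_0\Delta$, proves (b). ∎

### E.1 Proof of Lemma 5

Rounding $V$, $e$ and $W$ up to a fine grid, and adjusting $R$, preserves the hypotheses and changes each norm arbitrarily little. We may therefore assume that the probability space is finite. As in Móri's treatment of centered moments (see [15]), we decompose it into two-point pieces, splitting atoms when necessary.

Call an atom a *deficit* if $U>0$ and $V+e<0$ on it, and a *surplus* if $V+e>0$. Process the deficits in decreasing order of $U$. Match pieces of each deficit to unused pieces of surplus whose value of $U$ is at least as large, so that $V+e$ has mean zero on each matched pair. The hypothesis, applied at the current value of $U$, guarantees that enough surplus remains.

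Every unmatched atom has $U=0$ or $V\ge-e$, and so satisfies $|V|\le|U+V|+e$. Split each such atom into two equal halves, which form a pair. Let $\iota=-1$ on one half of each of these pairs, and $\iota=1$ everywhere else. Let $\mathcal G$ be generated by all the pairs, and put
$$\xi=\iota(U+V),\qquad\xi^\circ=\xi-\mathbb E[\xi\mid\mathcal G].$$
We claim that
$$|V|\le|\xi^\circ|+e+\mathbb E[e\mid\mathcal G]. \tag{10}$$

On the pairs formed from unmatched atoms, $|\xi^\circ|=|U+V|$, so (10) holds. On a matched pair, $\mathbb E[V\mid\mathcal G]=-\mathbb E[e\mid\mathcal G]$. Index its deficit by $1$ and its surplus by $2$, so that $U_2\ge U_1$.

- If $V_2\ge V_1$, then $\xi_2-\xi_1\ge V_2-V_1\ge0$. Hence $|V-\mathbb E[V\mid\mathcal G]|\le|\xi^\circ|$ on the pair, which gives (10).
- If $V_2<V_1$, then $-e_2<V_2<V_1<0$. Hence $|V_2|\le e_2$ and $|V_1|\le|\mathbb E[V\mid\mathcal G]|=\mathbb E[e\mid\mathcal G]$, which again gives (10).

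Centering is linear and $\xi=\iota W+\iota R$, so $N(\xi^\circ)\le\kappa N'(W)+2N(R)$. Taking norms in (10) completes the proof. ∎
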